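\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\blacksquare$\par\bigskip}

\begin{document}

\title{On the cost of stabilizing cooperation among firms with linear
technologies and a scarce common-pool resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much it can cost to keep together a group of
firms that share a linear technology and need a limited common-pool resource.
The associated pessimistic game is known to have a nonempty core when the
available amount $r$ is at most the sum $d_0$ of the individual demands, or at
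least the demand $d_N$ of the grand coalition. In the remaining case,
$d_0<r<d_N$, we prove that a subsidy of
\[
\lambda\,(d_N-r)\,\min\Big\{1,\;q\,\frac{r-d_0}{d_N-d_0}\Big\}
\]
always makes cooperation stable. Here $q$ is the number of privately owned
resources and $\lambda$ is the shadow price of the common-pool resource. The
payoffs can be computed in polynomial time. For $q\geq2$ and any given
$\lambda$, $r-d_0$ and $d_N-r$, the bound is the exact supremum over
situations with arbitrarily many firms and goods. We also show that the least
subsidy for the pessimistic game is the least that the manager can achieve by
announcing a non-wasteful sharing rule, when coalitions expect the least
favourable partition.
\end{abstract}

\section{Introduction}

In this paper we consider firms that can pool their own inputs, but must also
buy a limited resource, such as water or emission permits, from an external
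manager. Producing together is efficient. However, there may be no way to
divide the joint profit that keeps every group of firms from leaving. The
manager can then subsidize the firms if they stay together, or penalize those
that leave. We ask how large this intervention may have to be, and how its
size depends on the scarcity of the resource.

Owen (1975) proved that linear production games have a nonempty core by
valuing each producer's inputs at optimal dual prices. Granot (1986) extended
the argument to resources that are not additive over coalitions. Linear
production situations with a common-pool resource ($LPP$ situations) are due
to Guti\'errez et al.\ (2016), which is the work closest to ours. In their
optimistic game a coalition is served before the outsiders. In their
pessimistic game it receives what is left once the outsiders, organized in the
least favourable way, have been served. Let $r$ be the available amount, $d_N$
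the demand of the grand coalition and $d_0$ the sum of the individual demands.
They prove that both games have a nonempty core if $r\geq d_N$ (their
Theorem~18), and that the pessimistic game also has one if $r<d_N$ and
$r\leq d_0$ (their Theorem~23). For $d_0<r<d_N$ they show only that the core
may be empty or nonempty.

Later work on this model fixes the procedure by which the resource is shared.
Guti\'errez et al.\ (2017) describe the equilibria of a competitive procedure,
and Guti\'errez et al.\ (2018) study the stability of the permit allocations
given by bankruptcy rules. Atay and Trudeau (2024) compare optimistic and
pessimistic games in a framework where the outsiders always act as one group.
For general cooperative games, the least stabilizing subsidy is the cost of
stability of Bachrach et al.\ (2009). They bound it by $(\sqrt n-1)v(N)$ for
nonnegative superadditive games with $n$ players. That bound grows with the
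number of firms and takes no account of scarcity.

Our main result, Theorem~\ref{main}, extends the existence theorem for the
pessimistic game to every value of $r$. For $d_0<r<d_N$ it gives stable
payoffs whose total exceeds the joint profit by at most
\[
\lambda\,(d_N-r)\,\min\Big\{1,\;q\,\frac{r-d_0}{d_N-d_0}\Big\},
\]
where $q$ is the number of private resources and $\lambda$ is the shadow price
of the common-pool resource. This amount does not depend on the number of
firms or goods, and it vanishes at both ends of the interval, where the known
theorems take over. The payoffs are obtained from prices by linear
programming, without enumerating coalitions or partitions. For $q\geq2$ no
smaller function of $q$, $\lambda$, $r-d_0$ and $d_N-r$ is a valid bound
(Theorem~\ref{sharp}). We obtain an equally exact formula for the penalty that
can replace the subsidy. Moreover, for $q\geq2$ every triple $0<d_0<r<d_N$
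occurs in a situation with an empty core.

The proof combines Owen's dual prices with a second price vector, given in
Lemma~\ref{prices}. The geometric idea behind that lemma is classical. It is a
version for polyhedral cones of the Minkowski--Radon bound on the asymmetry of
a convex body in terms of its dimension; see Belloni and Freund (2008) for an
account that includes computational aspects.

We proceed as follows. Section~2 recalls the notions of stability that we use,
and Section~3 describes the model. In Section~4 we bound the subsidy and the
penalty, and construct situations that approach the bounds. Section~5 deals
with a manager who announces the sharing rule, so that the partition function
is known. We prove that the cores obtained from all non-wasteful rules
together make up exactly the core of the pessimistic game. Section~6 contains
some final comments.

\section{Preliminaries}

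A cooperative game with transferable utility is a pair $(N,v)$, where
$N=\{1,\dots,n\}$ and $v:2^N\to\mathbb R$ satisfies $v(\varnothing)=0$. For
$u\in\mathbb R^N$ we write $u(S)=\sum_{i\in S}u_i$. We call $u$ \emph{stable}
for $v$ if $u(S)\geq v(S)$ for all $S\subseteq N$. The core $C(v)$ consists of
the stable vectors with $u(N)=v(N)$.

The \emph{least subsidy} (Bachrach et al., 2009) and the \emph{least penalty}
of the game are
\begin{align*}
\sigma(v)&=\min\{u(N)-v(N): u\text{ is stable for }v\},\\
e(v)&=\min\{e\geq0:\text{some }u\text{ has }u(N)=v(N)\text{ and }
u(S)\geq v(S)-e\ \ \forall S\subseteq N\}.
\end{align*}
The second is the positive part of the least core value of Maschler et al.\
(1979). Each of them is zero if and only if $C(v)\neq\varnothing$. Liu et al.\
(2018) study the trade-off between the two instruments.

Let $\mathcal P(T)$ be the set of partitions of $T$. A game in partition
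function form (Thrall and Lucas, 1963) specifies a value $V(S|P)$ for each
$P\in\mathcal P(N)$ and $S\in P$. A coalition that expects the least
favourable partition counts on
\[
v^-(S)=\min\{V(S|P):P\in\mathcal P(N),\ S\in P\}.
\]
By the core of such a game we mean $C(v^-)$. For its relation to dominance see
Funaki and Yamato (1999) and Guti\'errez et al.\ (2016, Corollary~5).

Throughout, $s_+=\max\{s,0\}$, $\mathbf e_t$ is the $t$-th unit vector and
$\mathbf 1$ is the vector of ones. Homogeneous means positively homogeneous of
degree one.

\section{Linear production situations with a common-pool resource}

We use the model of Guti\'errez et al.\ (2016). An $LPP$ situation
$(A,B,p,r,c)$ has $n$ producers, $g$ goods and $q$ private resources, with the
following data.

\begin{itemize}
\item Producer $i$ owns $b^i\in\mathbb R^q_+$, the $i$-th column of $B$. We
write $b^S=\sum_{i\in S}b^i$. All coordinates of $b^N$ are positive.

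\item The manager holds $r>0$ units of the common-pool resource and sells them
at the unit price $c\geq0$.

\item One unit of good $j$ requires a nonzero bundle $A_j\in\mathbb R^q_+$ of
private resources and $a_j>0$ units of the common-pool resource. Together they
form the $j$-th column of $A$.

\item Good $j$ has price $p_j$, and its net profit $\pi_j=p_j-ca_j$ is
positive.
\end{itemize}

That paper also assumes that some private resource enters every good and that
every nonempty coalition can earn a positive profit. All our examples have
these two properties.

For $b\in\mathbb R^q_+$ and $z\geq0$ let
\[
f(b,z)=\max\Big\{\sum_j\pi_jx_j:\ \sum_jx_jA_j\leq b,\ \sum_ja_jx_j\leq z,\
x\geq0\Big\},
\]
and let $F(b)$ be the same maximum without the constraint involving $z$. Both
functions are nonnegative, nondecreasing, continuous, concave and homogeneous,
and hence superadditive. Also $f(b,0)=0$.

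The \emph{demand} $d_S$ of a coalition is the least $z$ with
$f(b^S,z)=F(b^S)$. By concavity, $f(b^S,\cdot)$ is strictly increasing on
$[0,d_S]$ and constant afterwards. For $z\leq d_S$ an optimal plan therefore
uses all $z$ units, and $f(b^S,z)$ is the quantity called $value(S;z)$ by
Guti\'errez et al.\ (2016). We write
\[
d_i=d_{\{i\}},\qquad d_0=\sum_{i\in N}d_i,\qquad d(P)=\sum_{S\in P}d_S,\qquad
D(T)=\max_{P\in\mathcal P(T)}d(P),
\]
with $D(\varnothing)=0$. Since an amount above the demand adds no profit, the
two games of that paper can be written as follows.

\begin{definition}
The optimistic and the pessimistic game of an $LPP$ situation are
\[
v^{opt}(S)=f(b^S,r),\qquad
v^{pes}(S)=f\big(b^S,(r-D(N\setminus S))_+\big).
\]
\end{definition}

In both games the grand coalition earns $v_N=f(b^N,r)$. By duality,
\begin{equation}\label{dual}
f(b,z)=\min\{y\cdot b+\lambda z:\ y\cdot A_j+\lambda a_j\geq\pi_j\ \ \forall
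j,\ \ y\geq0,\ \lambda\geq0\}.
\end{equation}
From now on $(y,\lambda)$ is any optimal solution of (\ref{dual}) at
$(b^N,r)$. We call $\lambda$ the \emph{shadow price}; it is net of the price
$c$. Put
\[
E=F(b^N)-v_N,\qquad \Delta=\lambda(r-d_0),\qquad
\delta_i=y\cdot b^i+\lambda d_i .
\]
Thus $E$ is the profit lost through scarcity, and $\delta_i\geq0$ is the dual
value of the endowment and the individual demand of producer $i$. We have
\begin{equation}\label{deltaN}
\delta(N)=v_N-\Delta .
\end{equation}
If $r\geq d_N$, then $E=0$. If $r<d_N$, then (\ref{dual}) at $(b^N,d_N)$ gives
\begin{equation}\label{Ebound}
0<E\leq\lambda(d_N-r),
\end{equation}
and in particular $\lambda>0$.

When $q=1$, homogeneity makes the demands additive, so $d_0=d_N$. With more
resources the firms may complement each other, and $r$ can lie strictly
between $d_0$ and $d_N$.

\begin{example}\label{ex}
Take the data of Guti\'errez et al.\ (2016, Example~10), but with $r=6.5$.
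There $f(b,z)=3\min\{z,2b_1/3,b_2/3,2b_3/5\}$, and the three endowments are
$(15,4,16)$, $(6,18,19)$ and $(9,9,2)$. The individual demands are $4/3$, $4$
and $4/5$, so $d_0=92/15<r<31/3=d_N$. The pessimistic values of $\{1,2\}$,
$\{1,3\}$ and $\{2,3\}$ are $17.1$, $7.5$ and $15.5$. Their sum exceeds
$2v_N=39$, so the core is empty. Here $\lambda=3$, $E=11.5$ and $\Delta=1.1$.
\end{example}

\section{The cost of stabilizing cooperation}

\subsection{The optimistic approach}

Owen's argument, applied as if the common-pool resource were unlimited, gives
a first bound. For $r\geq d_N$ it is Theorem~18 of Guti\'errez et al.\ (2016).

\begin{proposition}\label{opt}
Let $(A,B,p,r,c)$ be an $LPP$ situation. Then
\[
\sigma(v^{pes})\leq\sigma(v^{opt})\leq E\leq\lambda(d_N-r)_+ .
\]
\end{proposition}

\begin{proof}
Let $y^0$ be an optimal dual solution of the program defining $F(b^N)$, and
put $u_i=y^0\cdot b^i$. By weak duality,
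$u(S)\geq F(b^S)\geq v^{opt}(S)\geq v^{pes}(S)$ for all $S$. Moreover
$u(N)=v_N+E$. The last inequality follows from (\ref{Ebound}).
\end{proof}

For optimistic producers this bound can be attained even when $r\leq d_0$.
Take $q=g=1$, unit input coefficients, $\pi_1=\lambda$ and
$b^i=d_N/n\leq r<d_N$. Then $d_0=d_N$ and the individual optimistic values add
up to $\lambda d_N$, so $\sigma(v^{opt})=\lambda(d_N-r)$.

\subsection{The pessimistic approach}

A pessimistic coalition must allow for the outsiders acting separately, and
also for their acting together. Each possibility gives one inequality.

\begin{lemma}\label{two}
Let $(A,B,p,r,c)$ be an $LPP$ situation. If $v^{pes}(S)>0$, then
\begin{align}
v^{pes}(S)&\leq\delta(S)+\Delta,\label{apart}\\
v^{pes}(S)&\leq v_N-F(b^{N\setminus S}).\label{together}
\end{align}
\end{lemma}

\begin{proof}
Put $T=N\setminus S$. Since $f(b^S,0)=0$, we have $D(T)<r$ and
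$v^{pes}(S)=f(b^S,r-D(T))$. From (\ref{dual}) and
$D(T)\geq\sum_{i\in T}d_i$ we get
\[
v^{pes}(S)\leq y\cdot b^S+\lambda\Big(r-\sum_{i\in T}d_i\Big)
=\delta(S)+\Delta .
\]
Since also $D(T)\geq d_T$, superadditivity gives
\[
v^{pes}(S)+F(b^T)\leq f(b^S,r-d_T)+f(b^T,d_T)\leq f(b^N,r),
\]
which is (\ref{together}).
\end{proof}

When $\Delta>0$, the vector $\delta$ leaves each coalition short by at most
$\Delta$. To make up for this we look for prices at which every coalition
satisfying (\ref{together}) has a surplus of at least one unit, while the
total surplus is at most $q+1$ units.

\begin{lemma}\label{prices}
Let $(A,B,p,r,c)$ be an $LPP$ situation with $E>0$. There are
$w\in\mathbb R^q_+$ and $\theta\geq1/E$ such that
\begin{equation}\label{total}
w\cdot b^N-\theta v_N\leq q+1
\end{equation}
and
\begin{equation}\label{margin}
w\cdot b-\theta s\geq1
\end{equation}
whenever $0\leq b\leq b^N$, $s\leq F(b)$ and $s\leq v_N-F(b^N-b)$.
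\end{lemma}

\begin{proof}
Let $H\subset\mathbb R^{q+1}$ consist of the vectors $(A_j,\pi_j)$ for
$j=1,\dots,g$, the vectors $(\mathbf e_t,0)$ for $t=1,\dots,q$, and $(0,-1)$.
The convex cone generated by $H$ is
\[
\Gamma=\{(b,s):\ b\geq0,\ s\leq F(b)\}.
\]
The point $\zeta=(b^N,v_N)$ is interior to $\Gamma$, because $b^N$ is strictly
positive and $E>0$. For $h\in H$ define
\[
\tau_h=\max\{\tau\geq0:\ \zeta-\tau h\in\Gamma\}>0 .
\]
For $h=(0,-1)$ we have $\tau_h=E$. For the other vectors $\tau_h$ is finite,
since the first $q$ coordinates must stay nonnegative.

Consider the linear program
\begin{equation}\label{aux}
\begin{array}{ll}
\max & \sum_{h\in H}\mu_h/\tau_h\\[2pt]
\text{s.t:} & \sum_{h\in H}\mu_hh=\zeta,\quad \mu\geq0 .
\end{array}
\end{equation}
It is feasible. Every feasible $\mu$ has $\zeta-\mu_hh\in\Gamma$, and so
$\mu_h\leq\tau_h$, for all $h$. Hence the program has a basic optimal
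solution. This has at most $q+1$ positive coordinates, so the optimal value is
at most $q+1$. By duality there is a vector $\omega=(w,-\theta)$ with
\[
\omega\cdot\zeta\leq q+1\qquad\text{and}\qquad
\omega\cdot h\geq1/\tau_h\quad\forall h\in H .
\]
The first inequality is (\ref{total}). Taking $h=(\mathbf e_t,0)$ gives
$w_t>0$, and taking $h=(0,-1)$ gives $\theta\geq1/E$.

Now let $(b,s)$ be as in the statement, and suppose that
$\omega\cdot(b,s)<1$. Since $(b,s)\in\Gamma$, we can write
$(b,s)=\sum_h\xi_hh$ with $\xi\geq0$. Then
$\eta=\sum_h\xi_h/\tau_h\leq\omega\cdot(b,s)<1$. We have
\[
\zeta-(b,s)+(1-\eta)(0,E)
=(1-\eta)\big(b^N,F(b^N)\big)+\sum_{h\in H}\frac{\xi_h}{\tau_h}
(\zeta-\tau_hh),
\]
and the right-hand side belongs to $\Gamma$. Therefore
$F(b^N-b)\geq v_N-s+(1-\eta)E>v_N-s$, which contradicts the choice of $(b,s)$.
\end{proof}

We can now state the main result. Part a) collects the two cases settled by
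Guti\'errez et al.\ (2016), and part b) covers all the others.

\begin{theorem}\label{main}
Let $(A,B,p,r,c)$ be an $LPP$ situation with $q$ private resources and shadow
price $\lambda$.
\begin{enumerate}
\item[a)] If $r\geq d_N$ or $r\leq d_0$, then $\sigma(v^{pes})=0$.

\item[b)] If $d_0<r<d_N$, then
\begin{equation}\label{bound}
\sigma(v^{pes})\leq\min\Big\{E,\frac{q\,\Delta E}{\Delta+E}\Big\}
\leq\lambda(d_N-r)\min\Big\{1,\;q\,\frac{r-d_0}{d_N-d_0}\Big\}.
\end{equation}
\end{enumerate}
In each case there is a stable vector within these bounds of the form
$u_i=\bar w\cdot b^i+\bar w_0d_i$, with nonnegative prices $\bar w$ and
$\bar w_0$. For rational data it can be computed in polynomial time.
\end{theorem}

\begin{proof}
Write $v=v^{pes}$. All the vectors below are nonnegative, so stability has to
be checked only for coalitions with $v(S)>0$.

a) If $r\geq d_N$, use the vector of Proposition~\ref{opt}. If $r\leq d_0$,
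then $\Delta\leq0$ and $\delta(N)\geq v_N>0$ by (\ref{deltaN}). Put
$u=(v_N/\delta(N))\,\delta$. Then $u(N)=v_N$ and, by (\ref{apart}),
\[
u(S)=\delta(S)+\Delta\,\frac{\delta(S)}{\delta(N)}\geq\delta(S)+\Delta
\geq v(S).
\]

b) Here $E>0$ and $\Delta>0$ by (\ref{Ebound}). The vector of
Proposition~\ref{opt} needs a subsidy of $E$. For the other term, take $w$ and
$\theta$ from Lemma~\ref{prices} and define
\begin{equation}\label{payoff}
u_i=\frac{\delta_i+\Delta\,w\cdot b^i}{1+\theta\Delta}.
\end{equation}
Let $v(S)>0$. We have $v(S)\leq F(b^S)$, and (\ref{together}) holds, so
(\ref{margin}) applies to the pair $(b^S,v(S))$. Together with (\ref{apart})
it gives
\[
(1+\theta\Delta)\,u(S)\geq v(S)-\Delta+\Delta\big(1+\theta v(S)\big)
=(1+\theta\Delta)\,v(S).
\]
Thus $u$ is stable. By (\ref{deltaN}) and (\ref{total}),
\[
(1+\theta\Delta)\,u(N)\leq v_N-\Delta+\Delta(q+1+\theta v_N)
=(1+\theta\Delta)\,v_N+q\Delta .
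\]
Since $\theta\geq1/E$,
\[
u(N)-v_N\leq\frac{q\Delta}{1+\theta\Delta}\leq\frac{q\,\Delta E}{\Delta+E}.
\]
This proves the first inequality of (\ref{bound}). Both terms of the minimum
increase with $E$, so the second inequality follows from (\ref{Ebound}).

Finally, each $d_i$ is found by solving two linear programs. Each of
$(y,\lambda)$, $y^0$ and the numbers $\tau_h$ is found by solving one, and
$(w,\theta)$ comes from the dual of (\ref{aux}). These are $O(n+g+q)$ linear
programs of polynomial size.
\end{proof}

In Example~\ref{ex}, the theorem lowers the guaranteed subsidy from $E=11.5$
to less than $3.02$.

A manager who does not want to pay a subsidy can use a penalty instead. For
$d_0<r<d_N$ put
\begin{equation}\label{kappa}
\gamma=\frac{r-d_0}{d_N-d_0}\in(0,1),\qquad
\kappa=\min\Big\{\frac{1-\gamma}{\gamma},\;q(1-\gamma)\Big\}.
\end{equation}
With this notation the right-hand side of (\ref{bound}) is $\kappa\Delta$.

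\begin{corollary}\label{penalty}
Let $(A,B,p,r,c)$ be an $LPP$ situation with $d_0<r<d_N$. Then
\[
e(v^{pes})\leq\frac{\kappa}{1+\kappa}\,\lambda(r-d_0).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, after raising one payoff if necessary, there is a
stable $u$ with $u(N)=v_N+\kappa\Delta$. Put $u'=(u+\kappa\delta)/(1+\kappa)$.
Then $u'(N)=v_N$ by (\ref{deltaN}). Since $\delta\geq0$ and $\Delta>0$,
inequality (\ref{apart}) holds for all coalitions. Hence
$u'(S)\geq v^{pes}(S)-\kappa\Delta/(1+\kappa)$ for all $S$.
\end{proof}

Some intervention is needed in large sectors whenever the dual solution is
unique. The \emph{$k$-fold replica} of a situation has the same technology,
$k$ copies of each producer and $kr$ units of the common-pool resource.

\begin{proposition}\label{replica}
Let $(A,B,p,r,c)$ be an $LPP$ situation in which (\ref{dual}) has a unique
optimal solution at $(b^N,r)$. For all sufficiently large $k$, the pessimistic
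game of the $k$-fold replica has a nonempty core if and only if $r\geq d_N$ or
$r\leq d_0$.
\end{proposition}

\begin{proof}
Replication multiplies $d_0$, $r$ and $d_N$ by $k$, so sufficiency follows
from Theorem~\ref{main}. Suppose that $d_0<r<d_N$. The minimum in (\ref{dual})
is attained at one of finitely many vertices. By uniqueness,
$f(b,z)=y\cdot b+\lambda z$ in a neighbourhood of $(b^N,r)$. For large $k$,
the coalition of all firms except one copy of $i$ therefore has the value
\[
f(kb^N-b^i,\,kr-d_i)=kv_N-\delta_i .
\]
A core element would pay each copy of $i$ at most $\delta_i$. Its total would
be at most $k(v_N-\Delta)<kv_N$, which is impossible.
\end{proof}

\subsection{The worst-case situations}

To show that the bounds cannot be lowered, we need technologies with
prescribed demands. For $K>0$, $0<\varepsilon<1$ and $b\in\mathbb R^q_{++}$,
let $\ell(b)=\sum_tb_t$ and
\[
\varphi(b)=(1-\varepsilon)\min\{\ell(b),K\min_tb_t\}
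+\varepsilon q\,(b_1\cdots b_q)^{1/q}.
\]
This function is homogeneous and strictly increasing in each coordinate. It
satisfies $\varphi(b+b')\geq\varphi(b)+\varphi(b')$. By H\"older's inequality
applied to the last term, equality holds only if $b$ and $b'$ are
proportional. The inequality of the arithmetic and geometric means gives
\begin{equation}\label{upper}
\varphi(b)\leq\ell(b),\qquad
\varphi(b)\leq K\min_tb_t+\varepsilon\ell(b),
\end{equation}
and clearly
\begin{equation}\label{lower}
\varphi(b)\geq(1-\varepsilon)\ell(b)\qquad\text{if }K\min_tb_t\geq\ell(b).
\end{equation}

\begin{lemma}\label{tech}
Let $b^1,\dots,b^n\in\mathbb R^q_{++}$, and let $\psi\geq\varphi$ be a
homogeneous function on $\mathbb R^q_{++}$, not necessarily continuous. For
any $c\geq0$ there are a strictly positive matrix $A$ and prices $p$ with
positive net profits such that, for every nonempty $S$,
\begin{enumerate}
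\item[a)] $d_S=\psi(b^S)$, and

\item[b)] if $\psi(b^S)=\varphi(b^S)$, then $f(b^S,z)=\min\{z,d_S\}$ for all
$z\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce one good for each nonempty $T\subseteq N$, with $A_T=b^T$,
$a_T=\psi(b^T)$ and $p_T=\varphi(b^T)+ca_T$. Then $\pi_T=\varphi(b^T)$. A
nonzero plan $x$ with $\sum_Tx_Tb^T\leq b^S$ earns
\[
\sum_Tx_T\varphi(b^T)\leq\varphi\Big(\sum_Tx_Tb^T\Big)\leq\varphi(b^S).
\]
One unit of good $S$ attains this bound, so $F(b^S)=\varphi(b^S)$. Equality
requires that $\sum_Tx_Tb^T=b^S$ and that every $b^T$ with $x_T>0$ be
proportional to $b^S$. By homogeneity, every such plan uses exactly
$\psi(b^S)$ units of the common-pool resource. This proves a).

Since $\pi_T\leq a_T$ for all goods, $f(b^S,z)\leq\min\{z,\varphi(b^S)\}$. If
$\psi(b^S)=\varphi(b^S)$, this bound is attained by producing
$\min\{1,z/d_S\}$ units of good $S$.
\end{proof}

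In the next theorem the numbers of producers and goods are unrestricted.

\begin{theorem}\label{sharp}
Let $q\geq2$ and $\lambda>0$, and consider $LPP$ situations with $q$ private
resources and shadow price $\lambda$.
\begin{enumerate}
\item[a)] Prescribe any positive values for $r-d_0$ and $d_N-r$. Over the
situations with these values,
\begin{align*}
\sup\sigma(v^{pes})&=\lambda(d_N-r)\min\Big\{1,\;q\,\frac{r-d_0}{d_N-d_0}
\Big\},\\
\sup e(v^{pes})&=\frac{\kappa}{1+\kappa}\,\lambda(r-d_0).
\end{align*}

\item[b)] Prescribe all three numbers $0<d_0<r<d_N$. Over the situations with
these values,
\[
\sup\sigma(v^{pes})\geq\lambda\min\{d_N-r,\;(q-1)(r-d_0)\}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Multiplying all net profits by a positive constant multiplies the game and the
shadow price by that constant and leaves the demands unchanged. We may
therefore take $\lambda=1$. Write $v=v^{pes}$. Fix an integer $m\geq2$ and put
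\[
K=qm+1,\qquad \rho=\frac1q+\Big(1-\frac1q\Big)\frac1m .
\]
We take $\varepsilon$ sufficiently small for the given $m$. The constants in
$O(\varepsilon)$ may depend on $q$, $m$ and the prescribed values. At the end
we let first $\varepsilon\to0$ and then $m\to\infty$.

\medskip
a) The upper bounds are Theorem~\ref{main} and Corollary~\ref{penalty}. The
prescribed values determine $\gamma$ and $\kappa$ through (\ref{kappa}).

\smallskip
\emph{The situation.} Put $M=2K+1$. There are $q+1$ types $0,1,\dots,q$, with
$m$ producers of each type. The endowments are
\[
\tfrac1m\mathbf e_1+\varepsilon\mathbf 1\quad\text{for type }0,\qquad\qquad
M\mathbf e_t+\varepsilon\mathbf 1\quad\text{for type }t\geq1 .
\]
We call the first summand the main part of the endowment. Note that
$\ell(b^N)=qmM+1+qn\varepsilon\leq KM$. Let $\psi=\ell$ on the $q$ rays
spanned by the endowments of types $1,\dots,q$, and let $\psi=\varphi$
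elsewhere. Take the technology of Lemma~\ref{tech}.

Only coalitions made up entirely of producers of type $t\geq1$ lie on the ray
of that type. Indeed, suppose that
$b^T=\mu(M\mathbf e_t+\varepsilon\mathbf 1)$. Then $\mu\leq K$, so every
coordinate other than $t$ is at most $K\varepsilon<1/m$. Hence no member of
$T$ has a main part in those coordinates. As $q\geq2$, there is such a
coordinate, and it gives $\mu=|T|$. Coordinate $t$ then shows that the main
parts add up to $|T|M$, so all the members have type $t$.

It follows that $d_i=\ell(b^i)\geq M$ for producers of types $1,\dots,q$. For
producers of type $0$, $d_i=\varphi(b^i)=O(\varepsilon)$ by (\ref{upper}).
Every coalition $T$ with at least two types has $d_T=\varphi(b^T)$.

\smallskip
\emph{Coalitions that lack a type.} We claim that
$d_T\leq\sum_{i\in T}d_i$ if $T$ lacks one of the $q+1$ types. If $T$ has a
single type, equality holds by homogeneity. If $T$ has no producer of type
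$0$, then $d_T\leq\ell(b^T)=\sum_{i\in T}d_i$. In the remaining case $T$
contains type $0$ and another type, and it lacks some type $t\geq1$. Then
$b^T_t\leq1+n\varepsilon\leq2$, and (\ref{upper}) gives
\[
d_T=\varphi(b^T)\leq2K+\varepsilon KM\leq M\leq\sum_{i\in T}d_i .
\]
The claim also applies to all subsets of $T$. Therefore
\begin{equation}\label{additive}
D(T)=\sum_{i\in T}d_i\qquad\text{whenever $T$ lacks a type.}
\end{equation}

\emph{The values.} Call $S$ complete if it contains a producer of each of the
types $1,\dots,q$, and let $S_0$ be its set of producers of type $0$. A
complete $S$ has $K\min_tb^S_t\geq KM\geq\ell(b^S)$. By (\ref{upper}) and
(\ref{lower}),
\[
d_S=\ell(b^S)+O(\varepsilon)=\sum_{i\in S}d_i+\frac{|S_0|}{m}+O(\varepsilon).
\]
In particular $d_N-d_0=1+O(\varepsilon)$. Set $r=d_0+\gamma(d_N-d_0)$. By
Lemma~\ref{tech}, $f(b^N,z)=\min\{z,d_N\}$, so $v_N=r$ and the only shadow
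price is $1$. If $S$ is complete and $N\setminus S$ lacks a type, then
Lemma~\ref{tech} and (\ref{additive}) give
\begin{equation}\label{values}
v(S)=\min\Big\{d_S,\;r-\sum_{i\notin S}d_i\Big\}
=\sum_{i\in S}d_i+\min\Big\{\frac{|S_0|}{m},\gamma\Big\}+O(\varepsilon).
\end{equation}

\emph{Three families of coalitions.} Put $k=\lceil\gamma m\rceil$ and
$\nu=k/m$. Consider the coalitions consisting of
\begin{enumerate}
\item[(i)] all producers of type $0$ and one producer of every other type;

\item[(ii)] $k$ producers of type $0$, all producers of one type $t\geq1$, and
one producer of each remaining type;

\item[(iii)] $k$ producers of type $0$ and all producers of types $1,\dots,q$.
\end{enumerate}
Each of them is complete, has $|S_0|\geq\gamma m$, and has a complement that
lacks a type. By (\ref{values}), its value is
$\sum_{i\in S}d_i+\gamma+O(\varepsilon)$.

Let $u$ and $e\geq0$ satisfy $u(S)\geq v(S)-e$ for all $S$. Let $W_0$ be the
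sum of $u_i-d_i$ over the producers of type $0$, and let $W$ be the same sum
over the other producers. Averaging the inequalities over all the coalitions
of each family, we find that each of the numbers
\[
X_1=W_0+\frac Wm,\qquad X_2=\nu W_0+\rho W,\qquad X_3=\nu W_0+W
\]
is at least $\gamma-e-O(\varepsilon)$. If $\nu\leq\rho$, then
\[
W_0+W=\frac{\rho-\nu}{\rho-\nu/m}\,X_1+\frac{1-1/m}{\rho-\nu/m}\,X_2,
\]
with nonnegative coefficients. If $\rho<\nu\leq1$, then $\nu(W_0+W)$ is a
convex combination of $X_2$ and $X_3$. In both cases
\begin{equation}\label{key}
u(N)-d_0=W_0+W\geq L_m(\gamma-e)-O(\varepsilon),
\end{equation}
where $L_m=(1-1/m+\rho-\nu)/(\rho-\nu/m)$ in the first case and $L_m=1/\nu$ in
the second. As $m\to\infty$ we have $\rho\to1/q$ and $\nu\to\gamma$, so
\[
\liminf_{m\to\infty}L_m\geq\min\{1+q(1-\gamma),\,1/\gamma\}=1+\kappa .
\]

Recall that $v_N-d_0=\gamma+O(\varepsilon)$. Applying (\ref{key}) once with
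$e=0$ and once with $u(N)=v_N$, we obtain
\[
\sigma(v)\geq(L_m-1)\gamma-O(\varepsilon),\qquad
e(v)\geq\Big(1-\frac1{L_m}\Big)\gamma-O(\varepsilon).
\]
Since $r-d_0=\gamma+O(\varepsilon)$, the ratios $\sigma(v)/(r-d_0)$ and
$e(v)/(r-d_0)$ come arbitrarily close to $\kappa$ and $\kappa/(1+\kappa)$.
Multiplying all endowments and $r$ by a common factor multiplies all demands
and values by that factor, and changes neither these ratios nor the shadow
price. A suitable factor gives $r-d_0$ and $d_N-r$ their prescribed values.

\medskip
b) Take $q$ types with $m$ producers each, so that $n=qm$. A producer of type
$t$ owns
\[
\frac{d_N}{n}\big((1-q\varepsilon)\mathbf e_t+\varepsilon\mathbf 1\big).
\]
These $q$ vectors are linearly independent, so only coalitions of a single
type lie on their rays. Let $\psi=(d_0/d_N)\ell$ on these rays and
$\psi=\varphi$ elsewhere. By (\ref{upper}), $\psi\geq\varphi$ for small
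$\varepsilon$, and Lemma~\ref{tech} applies. Each individual demand is
$d_0/n$. The grand coalition owns $(d_N/q)\mathbf 1$, so its demand is $d_N$.
Again $v_N=r$ and the shadow price is $1$.

A coalition that has at least two types, but not all of them, has demand
$O(\varepsilon)$ by (\ref{upper}). Demands are additive within a type. Hence
(\ref{additive}) holds here too. Let $S$ consist of all producers of one type
and one producer of every other type. Then $|S|=\rho n$ and
$K\min_tb^S_t\geq d_N\geq\ell(b^S)$, so $d_S=\rho d_N+O(\varepsilon)$. Thus
\[
v(S)=\min\{\rho d_N,\;r-(1-\rho)d_0\}+O(\varepsilon).
\]
The average of $u(S)$ over these coalitions is $\rho\,u(N)$. Every stable $u$
therefore satisfies
\[
u(N)-r\geq\min\Big\{d_N-r,\;\Big(\frac1\rho-1\Big)(r-d_0)\Big\}
-O(\varepsilon),
\]
and $1/\rho\to q$ as $m\to\infty$.
\end{proof}

\begin{remark}\label{gap}
If $\gamma\geq1/q$, the lower bound in b) equals the upper bound in
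(\ref{bound}). The worst case is then known exactly even when $d_0$ is
prescribed. If $\gamma<1/q$, the two bounds differ by a factor of at most
$q/(q-1)$. The situations in a), which close this difference, have $d_0$ much
larger than $d_N-d_0$.
\end{remark}

\section{The case of a known partition function}

In this section the manager announces in advance how the common-pool resource
will be divided under each partition. Guti\'errez et al.\ (2016) leave this
case for further study. We allow any rule that does not withhold units which
are in demand. The rule may depend on all the data of the situation.

\begin{definition}
A non-wasteful rule $z$ assigns to each $P\in\mathcal P(N)$ and $S\in P$ an
amount $z_S(P)\in[0,d_S]$, with $\sum_{S\in P}z_S(P)=\min\{r,d(P)\}$. It
defines the partition function $V(S|P)=f(b^S,z_S(P))$, and we write $v_z^-$
for the associated game $v^-$.
\end{definition}

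The pessimistic game serves every coalition last, which no rule can do for two
coalitions of the same partition at once. Nevertheless, it describes exactly
what the best rule achieves.

\begin{theorem}\label{rules}
Let $(A,B,p,r,c)$ be an $LPP$ situation. A vector is stable for $v^{pes}$ if
and only if it is stable for $v_z^-$ for some non-wasteful rule $z$.
Consequently, with $z$ ranging over the non-wasteful rules,
\[
C(v^{pes})=\bigcup_zC(v_z^-)\qquad\text{and}\qquad
\sigma(v^{pes})=\min_z\sigma(v_z^-).
\]
\end{theorem}

\begin{proof}
Under a non-wasteful rule,
\[
z_S(P)\geq\min\{r,d(P)\}-\sum_{T\in P\setminus\{S\}}d_T
\geq\min\{r-D(N\setminus S),\,d_S\},
\]
and $z_S(P)\geq0$. Hence $v_z^-\geq v^{pes}$, with equality at $N$. Every
vector that is stable for $v_z^-$ is thus stable for $v^{pes}$.

Conversely, let $u$ be stable for $v^{pes}$, so that $u\geq0$. For each
nonempty $S$ choose a partition $P_S\in\mathcal P(N)$ containing $S$ whose
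other blocks have total demand $D(N\setminus S)$. Fix $P\in\mathcal P(N)$ and
put
\[
U=\{S\in P:\ P_S=P\text{ and }u(S)<F(b^S)\}.
\]
For $S\in U$ let $m_S\in[0,d_S)$ satisfy $f(b^S,m_S)=u(S)$. For
$S\in P\setminus U$ let $m_S=d_S$. We claim that
\begin{equation}\label{enough}
\sum_{S\in P}m_S\geq\min\{r,d(P)\}.
\end{equation}

This is clear if $U$ is empty. Otherwise let $S^*$ be the union of the blocks
in $U$, and take $S\in U$. The partition $P\setminus\{S\}$ of $N\setminus S$
has maximum total demand. Hence so does its part $P\setminus U$, as a
partition of $N\setminus S^*$. That is, $d(P\setminus U)=D(N\setminus S^*)$.
If (\ref{enough}) failed, we would have
$\sum_{S\in U}m_S<r-D(N\setminus S^*)$. We could then choose
$m'_S\in(m_S,d_S]$, for $S\in U$, with sum at most $r-D(N\setminus S^*)$.
Superadditivity and strict monotonicity would give
\[
v^{pes}(S^*)\geq\sum_{S\in U}f(b^S,m'_S)>\sum_{S\in U}f(b^S,m_S)=u(S^*),
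\]
contrary to stability. This proves the claim.

By (\ref{enough}) we can choose $z_S(P)\in[0,m_S]$ with sum $\min\{r,d(P)\}$.
Doing so for every $P$ defines a non-wasteful rule. Now take any nonempty $S$.
If $u(S)\geq F(b^S)$, then $v_z^-(S)\leq u(S)$. Otherwise $S$ belongs to the
set $U$ of the partition $P_S$, and
$v_z^-(S)\leq V(S|P_S)\leq f(b^S,m_S)=u(S)$. So $u$ is stable for $v_z^-$.
\end{proof}

Theorems~\ref{main} and \ref{sharp} therefore carry over to this setting.

\begin{corollary}
In every $LPP$ situation with $d_0<r<d_N$, some non-wasteful rule $z$
satisfies
\[
\sigma(v_z^-)\leq\lambda(d_N-r)\min\Big\{1,\;q\,\frac{r-d_0}{d_N-d_0}\Big\}.
\]
For $q\geq2$ and given positive values of $\lambda$, $r-d_0$ and $d_N-r$, no
smaller subsidy can be guaranteed by any choice of non-wasteful rules.
\end{corollary}

\section{Concluding remarks}

Cooperation among pessimistic firms can fail only when the common-pool
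resource exceeds what they demand separately and falls short of what they
demand together. We have found the exact worst-case subsidy and penalty in
this range in terms of $q\geq2$, the shadow price and the distances from $r$
to the two ends of the range. As $r$ rises from $d_0$, with $\lambda$ and
$d_N-d_0$ fixed, the worst-case subsidy follows a parabola over the first
$1/q$ of the range and then falls linearly to zero.

Two questions remain open. We do not give a criterion, other than
balancedness, for the core of a particular situation in this range to be
nonempty, except for the large replicas of Proposition~\ref{replica}. Nor do
we know the exact worst case when $d_0$ is also prescribed and $\gamma<1/q$,
which Remark~\ref{gap} determines only up to a factor of $q/(q-1)$.

\section*{References}

\begin{description}
\item Atay, A., Trudeau, C. (2024). Optimistic and pessimistic approaches for
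cooperative games. arXiv:2403.01442.

\item Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe,
J., Rosenschein, J.S. (2009). The cost of stability in coalitional games.
arXiv:0907.4385.

\item Belloni, A., Freund, R.M. (2008). On the symmetry function of a convex
set. \emph{Mathematical Programming} 111, 57--93.

\item Funaki, Y., Yamato, T. (1999). The core of an economy with a common pool
resource: a partition function form approach. \emph{International Journal of
Game Theory} 28, 157--171.

\item Granot, D. (1986). A generalized linear production model: a unifying
model. \emph{Mathematical Programming} 34, 212--222.

\item Guti\'errez, E., Llorca, N., S\'anchez-Soriano, J., Mosquera, M.A.
(2016). On the effects of a common-pool resource on cooperation among firms
with linear technologies. arXiv:1602.00525.

\item Guti\'errez, E., Llorca, N., S\'anchez-Soriano, J., Mosquera, M. (2017).
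Equilibria in a competitive model arising from linear production situations
with a common-pool resource. \emph{TOP} 25; arXiv:1603.01062.

\item Guti\'errez, E., Llorca, N., S\'anchez-Soriano, J., Mosquera, M. (2018).
Sustainable allocation of greenhouse gas emission permits for firms with
Leontief technologies. \emph{European Journal of Operational Research} 269,
5--15.

\item Liu, L., Qi, X., Xu, Z. (2018). Simultaneous penalization and
subsidization for stabilizing grand cooperation. \emph{Operations Research}
66, 1362--1375.

\item Maschler, M., Peleg, B., Shapley, L.S. (1979). Geometric properties of
the kernel, nucleolus, and related solution concepts. \emph{Mathematics of
Operations Research} 4, 303--338.

\item Owen, G. (1975). On the core of linear production games.
\emph{Mathematical Programming} 9, 358--370.

\item Thrall, R.M., Lucas, W.F. (1963). $n$-person games in partition function
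form. \emph{Naval Research Logistics Quarterly} 10, 281--298.
\end{description}

\end{document}
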